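\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\algo}{\textsf{SPO-LF}}
\newcommand{\ETSE}{\textsf{ETSE}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Safe Policy Optimization with Local Features:\\ A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Wachi, Wei, and Sui (2021) asserts that their algorithm, \algo, is always safe and is near-optimal at all but $t^*+|\bar Z_0(S_0)|$ time steps.
We show that this theorem is false as stated, so it has no proof at full strength.
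The safety claim fails on two states, and no safe algorithm attains the claimed number of steps.
We then give a short, self-contained proof of a corrected theorem for a modified algorithm.
It has 1)~the same safety probability, 2)~any prescribed value error, with no lower bound on the horizon, and 3)~an exploration cost that is still additive in the cost of estimation and the number of safe states.
The cost of estimation becomes quadratic in the inverse accuracy, and the total is multiplied by a diameter.
Our counterexamples show that the quadratic dependence on the safety margin and the diameter factor cannot be removed.
\end{abstract}

\section{Introduction}

An agent that explores safely has to establish that a state is harmless before entering it.
Wachi, Wei, and Sui~\cite{wws} study this task for an agent that sees feature vectors of nearby states and predicts reward and safety through generalized linear models (GLMs).
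Their main result, Theorem~2 of~\cite{wws}, combines safety (their Theorem~1) with near-optimality.
Its proof uses nine lemmas and imports a normality theorem for GLMs, a random matrix bound, and the generalized induced inequality of Strehl and Littman~\cite{strehl}.

Three steps of that proof are invalid.
First, a confidence bound for a fixed sample size is used at all times simultaneously.
Second, $\|\phi\|_{W^{-1}}$ is bounded by $\lambda_{\max}(W^{-1})$ where the square root is needed.
Third, exploring the safe region is charged one time step per state, which leaves out travel.
Each of these gives a counterexample to the theorem itself.
We therefore ask what remains true and how simply it can be proved.

\subsection*{Related Work}

\textbf{Confidence bounds for GLMs.}
Filippi et al.~\cite{filippi} and Li et al.~\cite{li} analyze maximum likelihood estimation in GLM bandits.
Theorem~1 of~\cite{li}, on which \cite{wws} relies, concerns independent observations and one sample size.
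For adaptive data, Li et al.\ instead use the self-normalized bound of Abbasi-Yadkori et al.~\cite{abbasi}.
Our Lemma~\ref{lem:conf} is a version of this known argument (compare Lemma~3 of~\cite{li}), and we prove it in full.
Counting informative samples by the growth of a determinant is also standard~\cite{abbasi}.

\textbf{Safe exploration.}
Safe sets with reachability and returnability come from Turchetta et al.~\cite{safemdp}.
The work closest to our repair is their later algorithm \textsc{GoOSE}~\cite{goose}.
We take from it the margin in the optimistic set and the idea that this set eventually falls inside the pessimistic one; see~\cite{prajapat} for continuous systems.
Wachi and Sui~\cite{sno} stop exploring when an optimistic policy stays in the certified region, and their bound includes a diameter.
Murali et al.~\cite{murali} recently gave an analysis of the same type for Lipschitz functions, again through the induced inequality.
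Both of these bounds multiply the cost of estimation by a number of states.
We know of no other proof of the theorem of~\cite{wws}, and of no earlier correction.

\textbf{Exploring or exploiting.}
Dividing time into near-optimal steps and informative excursions goes back to Kearns and Singh~\cite{kearns}.
Our test for near-optimality is a policy certificate in the sense of Dann et al.~\cite{dann}, and learning only from requested samples follows Li, Littman, and Walsh~\cite{kwik}.

\subsection*{Our Contributions}

We refute Theorems~1 and~2 of~\cite{wws} and prove replacements for a modified \algo.
The simplification comes from having the agent test its whole plan before following it.
A plan that passes is near-optimal by one chain of inequalities, so we only have to count failures.
Every failure leads to a new state or multiplies a determinant by a definite factor.
The proof has three lemmas, and the only probabilistic result it imports is Ville's inequality.
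It uses no normality theorem, matrix concentration, induced inequality, or escape probability.

\section{Problem Formulation}

We use the model of~\cite{wws}.
The state set $\cS$ and action set $\mathcal A$ are finite, and the transition map $f:\cS\times\mathcal A\to\cS$ is known.
The reward and safety functions $r,g:\cS\to[0,1]$ are unknown, and $s$ is \emph{safe} if $g(s)\ge h$, for a given $h\in(0,1]$.
The symbol $\diamond$ stands for $r$ or $g$.
We fix failure probabilities $\delta_r,\delta_g\in(0,1)$ and write $\|x\|_A^2=x^\top Ax$.

\textbf{Observations.}
Each state has a feature $\phi_s\in\mathbb R^d$ with $\|\phi_s\|\le1$, and a known sensor range $\psi(s)\subseteq\cS$ containing $s$.
At time $t$ the agent sees the features of $\psi(s_t)$ and receives the sample $y_t^\diamond=\diamond(s_t)+e_t^\diamond$.
Put $\psi(X)=\bigcup_{s\in X}\psi(s)$ and $\Psi_t=\psi(\{s_0,\dots,s_t\})$.

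\textbf{Goal.}
Fix a horizon $H\ge1$ and a discount $\gamma\in(0,1]$.
The \emph{plan} of a policy $\pi:\cS\to\mathcal A$ from $s$ is the path $p_0=s,p_1,\dots,p_H$ that it generates.
For $q:\cS\to\mathbb R$, set
\[
V_q^\pi(s)=\sum_{\tau=0}^H\gamma^\tau q(p_\tau),\qquad
V^\pi=V_r^\pi,\qquad V_{\max}=\sum_{\tau=0}^H\gamma^\tau .
\]
At time $t$ the agent holds a policy $\pi_t$ and takes the action $\pi_t(s_t)$.
It should visit only safe states, and $V^{\pi_t}(s_t)$ should be nearly optimal at all but a few times.

\begin{assumption}\label{as:glm}
We have $\diamond(s)=\mu_\diamond(\phi_s^\top\theta_\diamond^*)$ for an unknown $\theta_\diamond^*\in\mathbb R^d$ and a known, strictly increasing, differentiable link $\mu_\diamond$.
For known constants, $\dot\mu_\diamond\le L_\diamond$ everywhere, and $\dot\mu_\diamond(x^\top\theta)\ge\xi_\diamond>0$ whenever $\|x\|\le1$ and $\|\theta-\theta^*_\diamond\|\le1$.
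\end{assumption}

\begin{assumption}\label{as:noise}
Given everything that precedes the sample at time $t$, including $s_t$, the conditional mean of $\exp(\omega e_t^\diamond)$ is at most $\exp(\omega^2\sigma_\diamond^2/2)$ for all real $\omega$.
Here $\sigma_\diamond>0$ is known.
\end{assumption}

Call $X\subseteq\cS$ \emph{connected} if, for all $s,s'\in X$, equal or not, some path of positive length leads from $s$ to $s'$ within $X$.
Its \emph{diameter} is the least $D$ such that these paths can all be taken of length at most $D$.
The diameter is at most $|X|$.

\begin{assumption}\label{as:seed}
The agent starts in a known connected set $S_0$ of safe states.
\end{assumption}

\begin{assumption}\label{as:cover}
For some distribution $\nu$ on $S_0$, the matrix $\Sigma=\mathbb E_{s\sim\nu}[\phi_s\phi_s^\top]$ has $\lambda:=\lmin(\Sigma)>0$.
\end{assumption}

Connectedness of $S_0$ is assumed in~\cite{goose} but is not stated in~\cite{wws}.
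The bound in~\cite{wws} requires a nonsingular matrix $\Sigma=\mathbb E[\phi_{s_t}\phi_{s_t}^\top]$, which is treated as independent of $t$.
Taking $t=0$ gives Assumption~\ref{as:cover}.
Our agent does not need to know $\nu$ or $\lambda$.
All our counterexamples satisfy the four assumptions.

\section{Preliminary: The True Safe Space as a Closure}

One operation produces every safe space that we need.
Given $A\subseteq\cS$, start with $X=S_0$.
Repeatedly add to $X$ all paths that begin and end in $X$ and stay within $X\cup(A\cap\psi(X))$.
Let $K(A)$ be the set at which this process stops.

\begin{lemma}\label{lem:closure}
The set $K(A)$ is connected and $S_0\subseteq K(A)\subseteq S_0\cup A$.
If $A\cap\psi(K(B))\subseteq B$, and in particular if $A\subseteq B$, then $K(A)\subseteq K(B)$.
\end{lemma}

The proof is in Appendix~A.
The true safe space with margin $\epsilon\ge0$ is
\[
\bar Z_\epsilon=\bar Z_\epsilon(S_0)=K(\{s:g(s)\ge h+\epsilon\}).
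\]
This is the set of~\cite{wws}, with reachability understood along safe paths.\footnote{The prose in Section~3 of~\cite{wws} asks for safe paths, although its formula for $Y_{\rm reach}$ omits the restriction. The two readings agree in all our counterexamples.}
Fix $\epsilon>0$.
As in Lemma~7 of~\cite{wws}, the benchmark is restricted to $\bar Z_\epsilon$: we let $V^*(s)$ be the largest $V^\pi(s)$ over policies with $p_1,\dots,p_H\in\bar Z_\epsilon$, and $-\infty$ if there is none.
Finally, let $D$ be the largest diameter of $K(A)$ over sets $A$ of safe states.
By Lemma~\ref{lem:closure}, $D\le|\bar Z_0|$.

\section{Modified SPO-LF Algorithm}

Algorithm~\ref{alg} keeps the design of \algo.
It plans in an optimistic safe space, moves in a pessimistic one, and calls event-triggered safe expansion (\ETSE) when its plan cannot be trusted.
We change the confidence radius, the optimistic space, the trigger, and the \ETSE\ move.
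We also fit the models to selected samples, a change that can be undone at a logarithmic cost (Section~\ref{sec:theory}).

\begin{algorithm}[t]
\caption{Modified \algo, with margin $\epsilon>0$ and tolerance $\epsilon_V>0$}
\label{alg}
\begin{algorithmic}[1]
\LOOP
\STATE Choose $\pi_t$ to maximize $V^\pi_{u_t^r}(s_t)$ among policies whose plan lies in $\cX_t^+$.
\IF{$\pi_t$ passes test (\ref{eq:test})}
\STATE Take the action $\pi_t(s_t)$.
\ELSIF{$\cX_t^-$ contains an unvisited state}
\STATE \emph{Scouting call:} walk to such a state.
\ELSE
\STATE \emph{Measuring call:} walk to a maximizer of $\|\phi_s\|_{W_t^{-1}}$ over $\cX_t^-$, and record the sample received on arrival.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Confidence Intervals}

The agent decides whether to record a sample before seeing it.
Put $x_\tau=\phi_{s_\tau}$ if the sample at time $\tau$ is recorded, and $x_\tau=0$ otherwise.
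Let $n_t$ be the number of samples recorded by time $t$, and define
\[
W_t=I+\sum_{\tau\le t}x_\tau x_\tau^\top,\qquad
\alpha_\diamond(n)=\frac{2\sigma_\diamond}{\xi_\diamond}\sqrt{2\log(1/\delta_\diamond)+d\log(1+n/d)} .
\]
Since $\tr W_t\le d+n_t$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:det}
\log\det W_t\le d\log(1+n_t/d).
\end{equation}
Let $\tilde\theta_\diamond$ solve the likelihood equation $\sum_{\tau\le t}(\mu_\diamond(x_\tau^\top\theta)-y_\tau^\diamond)x_\tau=0$, with $\tilde\theta_\diamond=0$ if there is no solution.
Set
\begin{equation}\label{eq:Q}
Q_t^\diamond(s)=
\begin{cases}
\bigl[\mu_\diamond(\phi_s^\top\tilde\theta_\diamond)\pm L_\diamond\alpha_\diamond(n_t)\|\phi_s\|_{W_t^{-1}}\bigr]
&\text{if } s\in\Psi_t \text{ and }\lmin(W_t)\ge2+\alpha_\diamond(n_t)^2,\\
[0,1]&\text{otherwise.}
\end{cases}
\end{equation}
Let $l_t^\diamond(s)$ be the largest left endpoint and $u_t^\diamond(s)$ the smallest right endpoint of $Q_0^\diamond(s),\dots,Q_t^\diamond(s)$.

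\begin{lemma}\label{lem:conf}
For any rule for moving and recording, the event
\[
E_\diamond=\{\,l_t^\diamond(s)\le\diamond(s)\le u_t^\diamond(s)\text{ for all $t$ and $s$}\,\}
\]
has probability at least $1-\delta_\diamond$.
\end{lemma}

The proof is in Appendix~B.
The agent checks the eigenvalue condition in (\ref{eq:Q}) itself, so no initial data are required.

\subsection{Prediction of Safe Space}

The pessimistic and optimistic spaces are $\cX_t^-=K(S_t^-)$ and $\cX_t^+=K(S_t^+)$, where
\[
S_t^-=\{s:l_t^g(s)\ge h\},\qquad S_t^+=S_t^-\cup\{s:u_t^g(s)\ge h+\epsilon\}.
\]
By Lemma~\ref{lem:closure}, both are connected, $\cX_t^-\subseteq\cX_t^+$, and $\cX_t^-\subseteq\cX_{t+1}^-$.

\subsection{Safe Policy Optimization with a Certificate}

The optimistic policy is followed if
\begin{equation}\label{eq:test}
\text{its plan lies in }\cX_t^-\qquad\text{and}\qquad
V^{\pi_t}_{u_t^r}(s_t)-V^{\pi_t}_{l_t^r}(s_t)\le\epsilon_V .
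\end{equation}
Otherwise it is discarded and an \ETSE\ call begins.
A call begun at time $t$ follows a shortest path of positive length to its target inside $\cX_t^-$, with $t$ advancing at each move.
By induction $s_t\in\cX_t^-$ at all times, so connectedness supplies every plan and walk that the algorithm asks for.

\section{Theoretical Analysis}\label{sec:theory}

We first bound the number of measuring calls.
Put $\epsilon_g=\epsilon$ and $\epsilon_r=\epsilon_V/V_{\max}$, and define the increasing functions
\[
\Lambda(n)=2+\max_{\diamond\in\{r,g\}}\alpha_\diamond(n)^2\Bigl(1+\frac{4L_\diamond^2}{\epsilon_\diamond^2}\Bigr),
\qquad
F(n)=\frac{2d}{\lambda}\,\Lambda(n)\log(1+n/d).
\]
Let $t^*$ be the least positive integer with $t^*\ge F(t^*)$.
It exists because $F(n)=O(\log^2n)$.
For fixed link and noise constants and $\epsilon_r,\epsilon_g\le1$, up to logarithmic factors,
\[
t^*=\tilde O\left(\frac{d\,\bigl(d+\log(1/\min\{\delta_r,\delta_g\})\bigr)}{\lambda\min\{\epsilon_r,\epsilon_g\}^2}\right).
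\]
In particular, $t^*$ does not depend on the number of states.

\begin{lemma}\label{lem:count}
A measuring call can begin at time $t$ only if $\lmin(W_t)<\Lambda(n_t)$.
Under Assumption~\ref{as:cover}, if $k\ge1$ measuring calls are complete by time $t$, then $k<F(n_t)$.
Both statements remain true if additional samples are recorded.
\end{lemma}

The proof is in Appendix~C.
We can now state the corrected theorems.

\begin{theorem}\label{thm:safe}
Under Assumptions~\ref{as:glm}--\ref{as:seed}, suppose that $s_{t+1}\in\cX_t^-$ for every $t$.
Then, with probability at least $1-\delta_g$, we have $g(s_t)\ge h$ for all $t\ge0$.
\end{theorem}

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{as:glm}--\ref{as:cover} hold, let $\epsilon,\epsilon_V>0$ and $H\ge1$ be arbitrary, and set $T^*=t^*+|\bar Z_0(S_0)|$.
Algorithm~\ref{alg} is safe at all times with probability at least $1-\delta_g$.
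With probability at least $1-\delta_r-\delta_g$, it makes fewer than $T^*$ \ETSE\ calls, and
\[
V^{\pi_t}(s_t)\ge V^*(s_t)-\epsilon_V
\]
at every time step outside these calls, hence at all but $DT^*$ time steps.
\end{theorem}

The proofs are in Appendix~D.
In outline, optimism and (\ref{eq:test}) give the value bound, scouting calls have distinct targets in $\bar Z_0$, and Lemma~\ref{lem:count} limits the measuring calls.
The choice $\epsilon_V=V_{\max}\delta_g$, for which $\epsilon_r=\delta_g$, gives a value error no larger than the one claimed in~\cite{wws}; see (\ref{eq:old}) below.

\paragraph{Variants.}
Suppose that every sample is recorded, as in~\cite{wws}.
By Lemma~\ref{lem:count}, at most $F(T)+1$ measuring calls begin before time $T$.
The same proof then leaves at most $D(F(T)+|\bar Z_0|)$ exceptions among the first $T$ steps.
Alternatively, one may posit growth of the design matrix along the trajectory, as the proof in~\cite{wws} does.
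If $\lmin(W_t)\ge\Lambda(n_t)$ for all $t\ge t_0$, no measuring call begins from time $t_0$ on.
There are then at most $t_0+D|\bar Z_0|$ exceptions, without Assumption~\ref{as:cover}.
Finally, both theorems hold unchanged if the planner and the benchmark use time-dependent policies, in which case line~2 is ordinary dynamic programming.

\section{Counterexamples}

We now show that the original statements fail.
They use the unregularized Gram matrix $G$ of all samples, and intervals of radius $\beta_\diamond\|\phi_s\|_{G^{-1}}$ around the maximum likelihood prediction, where $\beta_\diamond=3L_\diamond\sigma_\diamond\xi_\diamond^{-1}\sqrt{\log(3/\delta_\diamond)}$.
They assume $|\ddot\mu_\diamond|\le M_\diamond$ and
\begin{equation}\label{eq:warm}
\lmin(G)\ge512\,\sigma_\diamond^2M_\diamond^2\xi_\diamond^{-4}\bigl(d^2+\log(1/\delta_\diamond)\bigr).
\end{equation}
Theorem~1 of~\cite{wws} claims that an agent moving in the resulting pessimistic space is always safe with probability at least $1-\delta_g$.
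Let $t^\circ$ be the least positive integer $t$ with
\[
\lmin(\Sigma)\,t-C_1\sqrt{td}-C_2\sqrt{t\log(1/\delta_g)}\ge\max\{\beta_g/\epsilon,1\},
\]
where $C_1,C_2$ are universal constants, and put
\begin{equation}\label{eq:old}
T^\circ=t^\circ+|\bar Z_0|,\qquad
\epsilon_V^\circ(t)=V_{\max}\delta_g+\beta_r\sqrt{2Hd\log((t+H)/d)} .
\end{equation}
Call a time $t$ \emph{bad} if $V^{\pi_t}(s_t)<V^*(s_t)-\epsilon_V^\circ(t)$.
Theorem~2 of~\cite{wws} claims, for $H>T^\circ$, the same safety guarantee and at most $T^\circ$ bad times with high probability.

Throughout this section, $d=1$, $\gamma=1$, $\theta_r^*=3/10$, and $\delta_r,\delta_g\le1/20$ are fixed.
Both links equal a fixed smooth $\mu:\mathbb R\to(0,1)$ with $\dot\mu>0$, with $\dot\mu$ and $\ddot\mu$ bounded, and with $\mu(x)=1/2+x$ for $|x|\le2/5$.
All noise terms are independent.
All coefficients lie in $[-2/5,2/5]$, so $\xi_\diamond$ is bounded below.
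All features have $1/2\le|\phi_s|\le1$, so $\Sigma\in[1/4,1]$ whatever distribution defines it.
We ensure (\ref{eq:warm}) by supplying $m=O(1)$ prior samples at the initial state.
For large $H$,
\begin{equation}\label{eq:tol}
\epsilon_V^\circ(t)\le(H+1)/20+O\bigl(\sqrt{H\log H}\bigr)<H/10\qquad\text{for all }t\le H^2 .
\end{equation}
The value comparisons below are strict, so the examples also work for $\gamma<1$ close enough to $1$.

\subsection{Two States}

\paragraph{Settings.}
Let $\cS=\{a,b\}$ and $S_0=\{a\}$, with $\phi_a=1/2$ and $\phi_b=1$.
From each state the agent sees both states and can move to either.
The rewards are $r(a)=0.65$ and $r(b)=0.8$.

\paragraph{Results.}
The first example uses the classical failure of fixed-sample intervals under repeated inspection~\cite{robbins}.
We intersect intervals by taking running extrema of their endpoints, which agrees with~\cite{wws} whenever the intersection is nonempty.

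\begin{proposition}\label{prop:unsafe}
For every $p<1/2$, there is a two-state instance satisfying the hypotheses of~\cite{wws} in which, with probability at least $p$, the unsafe state $b$ enters the original pessimistic space and is the greedy next state.
Thus the safety claims in Theorems~1 and~2 of~\cite{wws} are false.
\end{proposition}

Wider intervals do not rescue the claimed number of steps, as a two-point testing argument shows.

\begin{proposition}\label{prop:eps}
There is $c>0$ with the following property.
For every small enough $\epsilon$ there are two instances, with $T^\circ=O(1/\epsilon)$ and $H>T^\circ$, such that any algorithm that is safe with probability at least $1-\delta_g$ on both has, on one of them, at least $c/\epsilon^2$ bad times with probability at least $1/2$.
\end{proposition}

\subsection{A Corridor with Many Exits}

\paragraph{Settings.}
The states are $c_1,\dots,c_k$ and the \emph{exits} $b_1,\dots,b_k$.
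The possible moves are $c_i\to c_{i+1}$, $c_k\to b_j$, $b_j\to b_j$, and $b_j\to c_1$.
Take $S_0=\cS$, $s_0=c_1$, $\psi(s)=\{s\}$, $\theta_g^*=0$, $h=\epsilon=1/4$, and standard Gaussian noise.
One exit $b_J$ has feature $1$ and reward $0.8$.
Every other state has feature $-1$ and reward $0.2$.
Here $D=k+1$, $|\bar Z_0|=2k$, and $T^\circ=2k+O(1)$.
We set $H=4k$, which exceeds $T^\circ$ for large $k$.

\paragraph{Results.}
Quadratic search times in deterministic domains are well known~\cite{koenig}.
They arise here because each inspection of an exit costs a trip along the corridor.

\begin{proposition}\label{prop:travel}
For large $k$ and any algorithm, there is $J$ such that, with probability at least $1/2$, the number of bad times is at least $\frac12\lfloor k^2/4\rfloor=\Omega(D|\bar Z_0|)$.
\end{proposition}

The three propositions are proved in Appendix~E.

\section{Conclusion}

The main theorem of~\cite{wws} does not hold as stated, for \algo\ or for any other algorithm.
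A guarantee of the same form holds for a modified algorithm, and it follows from a closure property, a confidence bound, and a determinant count.
Our lower bounds show separately that a term of order $\epsilon^{-2}$ and a term of order $D|\bar Z_0|$ are needed.
We do not claim that the product $Dt^*$ or the dependence on $d$ is optimal, or that every change we made to the algorithm is necessary.

\newpage
\begin{center}\textbf{\Large Appendices}\end{center}

\section*{A. Lemma on Safe Spaces}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Adding a path with both ends in a connected set keeps the set connected, and all new states belong to $A$.
This proves the first statement.
For the second, we show that $X\subseteq K(B)$ throughout the construction of $K(A)$.
This holds for $X=S_0$.
If it holds for $X$, then a path added to $X$ has its ends in $K(B)$ and lies in
\[
X\cup\bigl(A\cap\psi(X)\bigr)\subseteq K(B)\cup\bigl(B\cap\psi(K(B))\bigr).
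\]
The construction of $K(B)$ has stopped, so $K(B)$ already contains this path.
\end{proof}

\section*{B. Lemma on GLMs}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
We drop $\diamond$ and put $z_t=\sum_{\tau\le t}e_\tau x_\tau$.
By Assumption~\ref{as:noise}, for each $v\in\mathbb R^d$ the process $\exp\bigl(v^\top z_t/\sigma-\frac12v^\top(W_t-I)v\bigr)$ is a supermartingale that equals $1$ before the first sample.
So is its average over $v\sim N(0,I)$, which by completing the square is
\[
(\det W_t)^{-1/2}\exp\bigl(\|z_t\|^2_{W_t^{-1}}/(2\sigma^2)\bigr).
\]
Ville's inequality says that a nonnegative supermartingale starting at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
Together with (\ref{eq:det}), it gives, with probability at least $1-\delta$,
\[
\|z_t\|_{W_t^{-1}}\le\xi\alpha(n_t)/2\qquad\text{for all }t.
\]

On this event, fix $t$ and write $W=W_t$ and $\alpha=\alpha(n_t)$.
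The interval $[0,1]$ is always valid, so suppose that $\lmin(W)\ge2+\alpha^2$.
Then $W-I\succeq W/2$.
The likelihood equation is $\nabla\ell=0$ for
\[
\ell(\theta)=\sum_{\tau\le t}\int_0^{x_\tau^\top\theta}(\mu(w)-y_\tau)\,dw .
\]
This function is strictly convex, since $\mu$ is strictly increasing and the $x_\tau$ span $\mathbb R^d$.
For $\|v\|\le1$, Assumption~\ref{as:glm} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:radial}
v^\top\nabla\ell(\theta^*+v)\ \ge\ \xi\,v^\top(W-I)v-v^\top z_t\ \ge\ \frac\xi2\,\|v\|_W\bigl(\|v\|_W-\alpha\bigr).
\end{equation}
The right side is positive when $\|v\|=1$.
Hence the minimum of $\ell$ on the closed unit ball around $\theta^*$ is attained in the interior, and the minimizer is the unique root $\tilde\theta$ of $\nabla\ell$.
Taking $v=\tilde\theta-\theta^*$ in (\ref{eq:radial}) yields $\|\tilde\theta-\theta^*\|_W\le\alpha$.
Therefore $|\mu(\phi_s^\top\tilde\theta)-\mu(\phi_s^\top\theta^*)|\le L\alpha\|\phi_s\|_{W^{-1}}$ for all $s$, and every interval in (\ref{eq:Q}) contains the true value.
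\end{proof}

\section*{C. Lemma on Safe Expansion}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Suppose that a measuring call begins at time $t$ although $\lmin(W_t)\ge\Lambda(n_t)$.
By (\ref{eq:Q}),
\[
u_t^\diamond(s)-l_t^\diamond(s)\le\frac{2L_\diamond\alpha_\diamond(n_t)}{\sqrt{\lmin(W_t)}}\le\epsilon_\diamond\qquad\text{for all }s\in\Psi_t .
\]
All of $\cX_t^-$ has been visited, so $\cX_t^-\subseteq\psi(\cX_t^-)\subseteq\Psi_t$.
The bound for $g$ thus gives $S_t^+\cap\psi(\cX_t^-)\subseteq S_t^-$, and Lemma~\ref{lem:closure} gives $\cX_t^+\subseteq\cX_t^-$.
So the plan lies in $\cX_t^-$, and by the bound for $r$ its upper and lower values differ by at most $V_{\max}\epsilon_r=\epsilon_V$.
The test (\ref{eq:test}) is passed, which is a contradiction.

Now consider a measuring call that begins at time $\tau$ and is complete by time $t$.
Let $x$ be the feature of its target.
Since $S_0\subseteq\cX_\tau^-$ and a maximum is at least an average,
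\[
\|x\|^2_{W_\tau^{-1}}\ \ge\ \tr(\Sigma W_\tau^{-1})\ \ge\ \frac{\lambda}{\lmin(W_\tau)}\ \ge\ \frac{\lambda}{\Lambda(n_t)}=:\eta .
\]
When the call ends, the design matrix is at least $W_\tau+xx^\top$, whose determinant is $(1+\|x\|^2_{W_\tau^{-1}})\det W_\tau$.
Each of the $k$ calls therefore multiplies the determinant by at least $1+\eta$.
The determinant starts at $1$ and never decreases.
As $0<\eta\le1$, (\ref{eq:det}) gives
\[
k\eta/2<k\log(1+\eta)\le d\log(1+n_t/d),
\]
which is $k<F(n_t)$.
\end{proof}

\section*{D. Main Theorems}

\subsection*{D.1. Proof of Theorem~\ref{thm:safe}}
\begin{proof}
On $E_g$, every state of $S_t^-$ is safe.
By Lemma~\ref{lem:closure}, $\cX_t^-\subseteq\bar Z_0$ for all $t$, and $\bar Z_0$ consists of safe states and contains $s_0$.
Lemma~\ref{lem:conf} gives the probability.
\end{proof}

\subsection*{D.2. Proof of Theorem~\ref{thm:opt}}
\begin{proof}
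Safety follows from Theorem~\ref{thm:safe}.
Work on $E_r\cap E_g$, where Lemma~\ref{lem:closure} gives $\cX_t^-\subseteq\bar Z_0$ and $\bar Z_\epsilon\subseteq\cX_t^+$.
Since also $s_t\in\cX_t^+$, every policy admitted in $V^*(s_t)$ is admitted in line~2.
At a time outside the calls, (\ref{eq:test}) holds, and so
\[
V^*(s_t)\le V^{\pi_t}_{u_t^r}(s_t)\le V^{\pi_t}_{l_t^r}(s_t)+\epsilon_V\le V^{\pi_t}(s_t)+\epsilon_V .
\]
Scouting calls have distinct targets in $\bar Z_0\setminus\{s_0\}$, so there are fewer than $|\bar Z_0|$ of them.
The number $n_t$ equals the number of completed measuring calls.
If it reached $t^*$, Lemma~\ref{lem:count} would give $t^*<F(t^*)$, contrary to the definition of $t^*$.
Hence there are fewer than $T^*$ calls.
Each takes at most $D$ steps, because $\cX_t^-=K(S_t^-)$ and $S_t^-$ is a set of safe states.
\end{proof}

\section*{E. Details of the Counterexamples}

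\subsection*{E.1. Proof of Proposition~\ref{prop:unsafe}}
\begin{proof}
Let the noise be uniform on $[-0.05,0.05]$, so that we may take $\sigma_\diamond=0.05$.
Take $\theta_g^*=-0.2$ and $h=0.3+\Delta$ with $0<\Delta\le0.05$, and fix any $\epsilon>0$ and $H>T^\circ$.
Then $g(b)=0.3<h<g(a)=0.4$.

Suppose that the first $n$ samples, prior ones included, are taken at $a$, and let $\bar e_n$ be the mean of their safety noise.
Then $G=n/4$.
The estimate is $\tilde\theta_g=-0.2+2\bar e_n$, since this number lies in the range where $\mu$ is affine.
The original interval at $b$ therefore has endpoints
\[
0.3+2\bigl(\bar e_n\pm\beta_g/\sqrt n\bigr).
\]
Let $N$ be the first sample size, from the agent's first decision on, at which $\sqrt n\,|\bar e_n|\ge\beta_g$.
The law of the iterated logarithm implies $\limsup_n\sqrt n\,|\bar e_n|=\infty$, so $N$ is almost surely finite.
Before $N$, all left endpoints are below $0.3$, and the agent must remain at $a$.

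The noise is symmetric and has a density, so $\sqrt N\,\bar e_N>\beta_g$ with probability $1/2$.
On this event, the left endpoint at $N$ and all right endpoints up to $N$ exceed $0.3$.
These finitely many numbers do not depend on $\Delta$.
As $\Delta\downarrow0$, the probability that all of them are at least $h$ therefore tends to $1/2$.
When they are, $b$ belongs to both the pessimistic and the optimistic space of~\cite{wws}.
So does $a$, which lies in $S_0$ and has right endpoints at least $0.35$.
Finally, $\tilde\theta_r\ge0.2$, so $b$ has both the larger optimistic reward and the larger uncertainty.
The greedy move is to $b$.
\end{proof}

\subsection*{E.2. Proof of Proposition~\ref{prop:eps}}
\begin{proof}
Use standard Gaussian noise, $h=(1-\epsilon)/2$, and $\theta_g^*=\pm\epsilon$.
All known parameters, including $\xi_g$, are the same for both signs, and $g(a)=(1\pm\epsilon)/2\ge h$.
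With the minus sign $b$ is unsafe, and with the plus sign $b\in\bar Z_\epsilon$.
Since $T^\circ=O(1/\epsilon)$, we can take $H=\lceil C/\epsilon\rceil>T^\circ$ for a constant $C\ge1$.
Put $T=\lfloor1/(8\epsilon^2)\rfloor\le H^2$, and let $B$ be the event that the agent visits $b$ by time $T$.

This event is determined by the first $m+T$ safety samples at $a$ and by independent randomness whose law does not depend on the sign.
The two laws of those samples have Kullback--Leibler divergence $\mathrm{KL}=(m+T)\epsilon^2/2$.
By Pinsker's inequality, probabilities of events differ by at most $\sqrt{\mathrm{KL}/2}$.
Safety gives $P_-(B)\le\delta_g$, so for small $\epsilon$,
\[
P_+(B)\le\delta_g+\tfrac12\epsilon\sqrt{m+T}\le\tfrac12 .
\]
With the plus sign and outside $B$, every $\pi_t$ with $t<T$ stays at $a$, and so $V^*(s_t)-V^{\pi_t}(s_t)=0.15H$.
By (\ref{eq:tol}), all these $T$ times are bad.
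\end{proof}

\subsection*{E.3. Proof of Proposition~\ref{prop:travel}}
\begin{proof}
From any state, a policy can reach $b_J$ within $k+1$ steps and stay there.
A plan that misses $b_J$ thus loses at least $0.6\cdot3k=0.45H$.
Put $T=\lfloor k^2/4\rfloor\le H^2$.
By (\ref{eq:tol}), every time $t<T$ whose plan misses $b_J$ is bad.

Run the algorithm in a blank environment where every feature is $-1$, and draw $J$ uniformly and independently of this run.
Visits to distinct exits are at least $k+1$ steps apart.
Before time $T$, the blank run therefore visits at most $k/4+1$ exits, and it visits $b_J$ with probability at most $1/4+1/k$.
Each plan contains at most four exits, so the expected number of times $t<T$ whose plan contains $b_J$ is at most $4T/k$.
By Markov's inequality, this number reaches $T/2$ with probability at most $8/k$.

With the same noise and internal randomness, the true run agrees with the blank run until $b_J$ is visited.
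It therefore has at least $T/2$ bad times with probability at least $3/4-9/k$, which is at least $1/2$ for $k\ge36$.
Some fixed $J$ attains this average.
\end{proof}

\end{document}
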